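\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Where Can Cover's Regret Be Beaten?\\ An Exact Test for Almost Sure Regret\\ on Arbitrary Sets of Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

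\begin{abstract}
A bettor who divides wealth among $d+1$ assets can guarantee regret $\frac d2\ln n+O(1)$ against the best constant portfolio. By Rissanen's theorem, randomness in the data does not improve this guarantee unless the log-optimal (Kelly) portfolio lies in an exceptional set of measure zero. For bets on a bounded mean, \citet{AR} lowered the almost sure regret to $\ln\ln n$ at one point, the null hypothesis. We determine which sets can be exceptional, and by how much. For an arbitrary set $K$ and an arbitrary monotone rate $r$ below Cover's, we give a necessary and sufficient geometric condition for some strategy to have almost sure regret at most $r(n)+O(1)$ in every stationary ergodic market with a Kelly portfolio in $K$. When the condition holds, the rate is compatible with Cover's worst-case guarantee, and for iid data a mixture attains it. As consequences, the best constant in front of $\ln\ln n$ is one plus the logarithmic packing dimension of $K$, and the best constant in front of $\ln n$ is half its packing dimension. On a regular set of dimension $s<d$, the threshold is $\frac s2\ln n+\ln\ln n+(1+\frac{d-s}2)\ln\ln\ln n$. The same test governs sub-Gaussian, sub-exponential and sub-Poisson betting, and universal coding.
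\end{abstract}

\section{Introduction}\label{sec:intro}

A claim about a stream of data can be tested by gambling against it. The tester starts with one dollar and repeatedly buys bets that would be fair if the claim were true, so that a large fortune discredits the claim. The best size of bet depends on the unknown law of the data. A strategy is therefore judged by its \emph{regret}, the amount by which its log-wealth falls behind that of the best constant bet chosen after the fact. With $d$ free parameters, the universal portfolio keeps the regret below $\frac d2\ln n+O(1)$ on every sequence \citep{Cover,CO}. No strategy does better in the worst case \citep{OC}.

\citet{AR} showed that the regret on random data can be far smaller. For the claim that $[0,1]$-valued observations have conditional mean $m_0$, they used a prior in the style of \citet{Robbins}. It retains logarithmic worst-case regret, and when the claim is true its regret is almost surely at most $(1+o(1))\ln\ln n$. This gain occurs at a single value of the optimal bet, namely zero, where there is no money to be made. One would also like to have it under alternatives, where regret means lost evidence. It cannot hold under all of them, since the lower bound of \citet{Rissanen} applies at almost every parameter. This leaves the following question.

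\begin{quote}
For which sets $K$ and which rates $r$ is there a strategy whose regret is almost surely at most $r(n)+O(1)$ whenever the optimal bet lies in $K$?
\end{quote}

We answer it for every set, every monotone rate and any number of assets. The answer is a pair of convergent series. It contains Rissanen's lower bound at one extreme and the law of the iterated logarithm (LIL) at the other.

\paragraph{Setup.}
Fix $d\ge1$ and let $\Delta\subset\R^{d+1}$ be the probability simplex, with vertices $e_0,\dots,e_d$. We identify its affine hull isometrically with $\R^d$. In round $t$, a strategy chooses $b_t\in\Delta$ as a measurable function of the past. A nonzero vector of returns $X_t\in[0,\infty)^{d+1}$ is then revealed. Define
\[
W_n=\prod_{t\le n}\ip{b_t}{X_t},\qquad
W_n(b)=\prod_{t\le n}\ip{b}{X_t},\qquad
W_n^*=\max_{b\in\Delta}W_n(b),\qquad
R_n=\ln\frac{W_n^*}{W_n}.
\]
The \emph{mixture} with prior $\pi$ is the strategy with wealth $\int W_n(b)\,\pi(db)$. We write $\F_n=\sigma(X_1,\dots,X_n)$.

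We call $\lambda\in\Delta$ a \emph{Kelly portfolio} of a stationary market if $X_1/\ip{\lambda}{X_1}$ is bounded and
\begin{equation}\label{eq:kelly}
\E\bigl[\ip{b}{X_1}/\ip{\lambda}{X_1}\bigr]\le1\qquad\text{for all }b\in\Delta .
\end{equation}
Inequality \eqref{eq:kelly} is the usual criterion for log-optimality. Boundedness is automatic when $\lambda$ is interior to $\Delta$, so in that case we assume nothing about the returns. In a market that need not be stationary, $\lambda$ is a \emph{conditional Kelly portfolio} if the vectors $X_t/\ip{\lambda}{X_t}$ are uniformly bounded and \eqref{eq:kelly} holds for each $X_t$ conditionally on $\F_{t-1}$. The two notions agree for iid data.

The game of \citet{AR} is the case $d=1$. An observation $x\in[0,1]$ gives the returns $(x/m_0,(1-x)/(1-m_0))$. Every nonzero vector of returns has this form after rescaling, and rescaling does not affect regret. Their conditional-mean claim says that $(m_0,1-m_0)$, which makes no bet, is a conditional Kelly portfolio.

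A \emph{rate} is a function $r:[1,\infty)\to\R$ such that both $r$ and
\[
w(t):=t^{d/2}e^{-r(t)}
\]
are nondecreasing and unbounded. Thus $w$ is the factor by which the rate improves on Cover's wealth guarantee. We set $w(\infty)=\infty$. A formula such as $r(t)=2\ln\ln t$ is understood to hold for large $t$, with $r$ constant before that. For $A\ge1$, every rate satisfies
\begin{equation}\label{eq:doubling}
w(At)\le A^{d/2}w(t),\qquad r(At)\le r(t)+\tfrac d2\ln A .
\end{equation}

\paragraph{Contributions and roadmap.}
Section~\ref{sec:prelims} gives background. Section~\ref{sec:warm} extends the Robbins prior from a point to a set, which motivates the main results.
\begin{enumerate}
\item \textbf{An exact test.} Theorem~\ref{th:main} shows that a rate $r$ is attainable on $K$ if and only if $K$ is \emph{$r$-thin}, a condition involving only volumes and distances. The set $K$ need not be measurable, and there is no slack in the rate. If the test fails, every strategy exceeds $r(n)$ by an unbounded amount, almost surely, in some iid market with Kelly portfolio in $K$.

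\item \textbf{Mixtures suffice.} For iid data, any countable collection of attainable guarantees is attained by one mixture, which also has worst-case regret at most $\frac d2\ln(n+1)+1$ (Corollary~\ref{cor:complete}).

\item \textbf{Sharp constants.} Theorem~\ref{th:slow} reduces the test to an explicit series for all sets in the iterated-logarithmic regime. Theorem~\ref{th:regular} does the same for all rates on regular sets. Corollary~\ref{cor:profiles} describes all the ways in which the leading constant of the regret can depend on the Kelly portfolio.

\item \textbf{Other betting families.} Theorem~\ref{th:expfam} proves the same test for bets drawn from any exponential family. This includes the sub-exponential and sub-Poisson bets that \citet{AR} proposed for further study.
\end{enumerate}
Table~\ref{tab:summary} in Appendix~\ref{app:table} collects the resulting rates.

\section{Preliminaries}\label{sec:prelims}

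Throughout, $c$ and $C$ denote positive constants that may change between occurrences. In path-wise arguments they may depend on the path, but never on the time index.

\subsection{Background}

\paragraph{Hedging.}
If $W^{(i)}$ are wealth processes and the weights $q_i>0$ sum to one, then $\sum_iq_iW^{(i)}$ is a wealth process with regret at most $R_n^{(i)}+\ln(1/q_i)$ for every $i$. It is a mixture if each component is. The Dirichlet$(\frac12,\dots,\frac12)$ mixture satisfies $W_n^*\le2(n+1)^{d/2}W_n$ on every path \citep[Theorem~2]{CO}. Hence any hedge that gives it weight $3/4$ satisfies
\begin{equation}\label{eq:worst}
R_n\le\tfrac d2\ln(n+1)+1\qquad\text{for every $n$, on every path.}
\end{equation}

\paragraph{Test markets.}
Our lower bounds use one family of iid markets. Under $P_\lambda$, for $\lambda\in\Delta$, the returns equal $\one+e_i$ with probability $(1+\lambda_i)/(d+2)$, for $i=0,\dots,d$. Equality holds in \eqref{eq:kelly}, so $\lambda$ is a Kelly portfolio. The quantity $(d+2)^{-n}W_n(b)$ is the likelihood of the data under $P_b$. For any strategy, $(d+2)^{-n}W_n$ is likewise the likelihood under some probability law.

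If outcome $i$ has occurred $n_i$ times, then $\ln W_n(b)=\sum_in_i\ln(1+b_i)$ is strongly concave with modulus $\min_in_i/4$. Let $b_n^*$ be its maximizer. By the strong law, $P_\lambda$-almost surely, for all large $n$,
\begin{equation}\label{eq:quad}
W_n(b)\le W_n^*\exp\bigl(-cn|b-b_n^*|^2\bigr)\qquad\text{for all }b\in\Delta.
\end{equation}

\paragraph{Coverings and dimensions.}
Let $B(x,\delta)$ be an open ball in $\R^d$, and let $AB$ be the dilation of a ball $B$ about its centre by a factor $A\ge1$. By Vitali's covering lemma, a family of balls of bounded radii has a disjoint subfamily such that each ball of the family meets a chosen ball of at least half its radius \citep[\S1.5]{EG}. Consequently, if every ball $B$ of the family satisfies $\vol(B\cap G)\ge\kappa\vol(B)$, then
\begin{equation}\label{eq:vitali}
\vol\Bigl(\bigcup AB\Bigr)\le(5A)^d\vol(G)/\kappa .
\end{equation}

For a bounded set $F$, let $N(F,\delta)$ be the largest size of a $\delta$-separated subset. The open $\delta$-neighbourhood $F^\delta$ has volume of order $\delta^dN(F,\delta)$. The \emph{packing dimension} $\dim_PK$ is the infimum of those $s\ge0$ for which $K$ is a countable union of sets $F$ with $N(F,\delta)=O(\delta^{-s})$ \citep[Chapter~5]{Mattila}. The \emph{logarithmic packing dimension} $\dim_{\log}K\in[0,\infty]$ is defined in the same way with $(\ln\frac1\delta)^s$ in place of $\delta^{-s}$.

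\subsection{Literature Review}

The closest work is \citet{AR}, together with its sub-Gaussian companion \citep{AR2}. Both build on the priors of \citet{Robbins} and \citet{RS}, and on the regret analysis of \citet{OJ}. They concern the case where $K$ is a single point. For that case and iid data, the exact boundary follows from the classical Kolmogorov--Petrowsky--Erd\H os--Feller test \citep{Feller} and its multivariate form. \citet{SMT} gave a game-theoretic version of that test. We claim no novelty for a single point. \citet{Bal} and \citet{Orabona} study the choice of prior near a single null, for detection boundaries and for expected rejection times respectively.

In the other direction, \citet{Rissanen} proved that the parameters at which a code beats $\frac d2\ln n$ by a constant factor form a null set. Almost sure and more general forms are due to \citet{Dawid}, \citet{MF} and \citet{BH}, among others. These arguments compare a strategy with a fixed Bayes mixture, which gives lower bounds valid at \emph{all} large times. Proposition~\ref{prop:io} shows that this method exactly determines the lower envelope of the regret. A regret guarantee concerns the upper envelope, which is different. To our knowledge, the sets on which a prescribed upper envelope is attainable have not been characterized before.

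Betting characterizations of the Hausdorff and packing dimensions of sets of \emph{sequences} are due to \citet{Lutz} and \citet{AHLM}; see \citet{Miyabe} for a recent version with codes for balls. \citet{Vovk} relates the complexity of a Bernoulli sample to that of its parameter. Our first-order result, Corollary~\ref{cor:profiles}(b), is in the spirit of these works. The exact test has to account in addition for the random motion of the hindsight optimum around $K$.

Two parts of our proof adapt known ideas. The change of measure over a sequence of time windows goes back to the lower bound of \citet{Farrell} for power-one tests; see also \citet{ARR}. The countable hedge that handles ergodic markets follows \citet{Algoet}. The main new step turns an arbitrary strategy with small regret into a sequential test that stops quickly on average.

\section{Warm Up: A Robbins Prior Around a Set}\label{sec:warm}

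Fix $\lambda\in\Delta$, and let $Y_t$ be the orthogonal projection of $X_t/\ip{\lambda}{X_t}$ onto the vectors whose coordinates sum to zero. Then
\[
\frac{W_n(b)}{W_n(\lambda)}=\prod_{t\le n}\bigl(1+\ip{b-\lambda}{Y_t}\bigr).
\]
Put $S_n=\sum_{t\le n}Y_t$, $H_n=\sum_{t\le n}Y_tY_t^\top$ and $V_n=\sum_{t\le n}|Y_t|^2$. A path is \emph{balanced at $\lambda$} if $\sup_t|Y_t|<\infty$, $V_n\to\infty$, and the smallest nonzero eigenvalue of $H_n$ is at least $cV_n$ for large $n$. The last requirement is automatic when $d=1$. At the null of the bounded-mean game, $V_n$ is a constant multiple of the variance process of \citet{AR}.

Call a sequence $(\rho_j)_{j\ge1}$ \emph{admissible} if $1\le\rho_j\le j$ and $\sum_je^{-\rho_j}<\infty$. Given such a sequence, define
\[
\delta_j=2^{-j}\sqrt{\rho_j},\qquad
U_n=\sum_{j\ge1}\sum_{i=0}^de^{-\rho_j}\,\frac{W_n(\lambda+\delta_j(e_i-\lambda))}{W_n(\lambda)} .
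\]
If $\lambda$ is a conditional Kelly portfolio, then $U$ is a nonnegative supermartingale, and so is almost surely bounded.

Let $g\ge0$ be a function on $\R^d$ with $0<\int g<\infty$. The \emph{$g$-mixture} uses the following prior: draw a point with density proportional to $g$, and move it to the nearest point of $\Delta$. The projection puts mass on the faces of $\Delta$, which is needed when the best portfolio lies on the boundary.

\begin{lemma}\label{lem:local}
Consider any path that is balanced at $\lambda$ and has $\sup_nU_n<\infty$. There is $C<\infty$ such that, for all large $n$, the $g$-mixture satisfies
\[
R_n\le dj\ln2-\ln\inf_{B(\lambda,C\delta_j)}g+C,\qquad\text{where }4^{j-1}<V_n\le4^j .
\]
\end{lemma}

Thus regret $r(n)$ calls for a prior of height about $w(n)$ at distance about $n^{-1/2}$ from the Kelly portfolio. For a nonempty bounded set $F$, this suggests the function
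\[
g_F(b)=w\bigl(\dist(b,F)^{-2}\bigr)\,\one\{\dist(b,F)<1\}.
\]

\begin{theorem}\label{th:warm}
Let $F\subset\Delta$ satisfy $\int g_F<\infty$, and suppose that some $\lambda\in F$ is a conditional Kelly portfolio. Then, on almost every path that is balanced at $\lambda$, the $g_F$-mixture satisfies
\[
R_n\le r(V_n)+\tfrac d2\ln\ln\ln V_n+O(1).
\]
\end{theorem}

When $d=1$, $F$ is a point and $r(t)=\ln\ln t+2\ln\ln\ln t$, the function $g_F$ has the singularity of Robbins' prior. We then recover the almost sure bound $(1+o(1))\ln\ln V_n$ of \citet{AR}. Both results of this section are proved in Appendix~\ref{app:warm}. It remains to remove the triple logarithm and to show that no other kind of strategy does better.

\section{The Exact Test}\label{sec:main}

For a rate $r$ and $j\ge1$, put $a_j=w(4^j)-w(4^{j-1})\ge0$. We use the convention $0\cdot\infty=0$.

\begin{definition}\label{def:thin}
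A set $K\subset\R^d$ is \emph{$r$-thin} if there are open sets $E_1,E_2,\ldots\subset\R^d$ such that
\begin{equation}\label{eq:thin}
\sum_{j\ge1}a_j\vol(E_j)<\infty
\qquad\text{and}\qquad
\sum_{j\ge1}\exp\bigl(-4^j\dist(\lambda,E_j^c)^2\bigr)<\infty\quad\text{for every }\lambda\in K .
\end{equation}
\end{definition}

One can think of $E_j$ as the region on which the prior is raised to the height needed at time $4^j$. The first series is then the total prior mass. The second is a Borel--Cantelli sum for the event that the hindsight optimum leaves $E_j$ near that time.

Subsets of $r$-thin sets are $r$-thin, and so are countable unions. For the latter, replace finitely many of the sets $E_j$ of the $i$th member by the empty set, so that its first series is below $2^{-i}$, and then take unions over $i$.

\begin{theorem}\label{th:main}
Let $K\subset\Delta$ be any set and let $r$ be any rate. The following are equivalent.
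\begin{enumerate}
\item[(a)] $K$ is $r$-thin.
\item[(b)] Some strategy satisfies $P_\lambda\bigl(\limsup_n(R_n-r(n))<\infty\bigr)>0$ in the test market $P_\lambda$, for every $\lambda\in K$.
\item[(c)] Some strategy satisfies the worst-case bound \eqref{eq:worst}, and has $R_n-r(n)\to-\infty$ almost surely in every stationary ergodic market with a Kelly portfolio in $K$.
\item[(d)] Some mixture satisfies \eqref{eq:worst} and has the following property. In every market with a conditional Kelly portfolio $\lambda\in K$, we have $R_n-r(V_n)\to-\infty$ on almost every path that is balanced at $\lambda$.
\end{enumerate}
The mixture in (d) has $R_n-r(n)\to-\infty$ almost surely in every iid market with a Kelly portfolio in $K$.
\end{theorem}

When these conditions hold, we say that $r$ is \emph{attainable on $K$}. The theorem leaves no intermediate case. Either one strategy beats $r(n)$ by an unbounded margin throughout $K$, or for every strategy there is $\lambda\in K$ with $\limsup_n(R_n-r(n))=\infty$, $P_\lambda$-almost surely.

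The implication from (b) to (a) comes from a more general statement, which describes the exceptional set in the almost sure form of Rissanen's theorem.

\begin{theorem}\label{th:converse}
Let $S\subset\R^d$ be compact and convex, with nonempty interior. For $\lambda\in S$, let $P_\lambda$ be the law of an iid sequence with positive density $f_\lambda(x)$, jointly measurable in $(\lambda,x)$. Put $m=\vol(S)^{-1}\int_SP_p\,dp$. Assume the following.
\begin{enumerate}
\item[(C1)] There is $L>0$ such that $\KL(f_p,f_\lambda)\le L|p-\lambda|^2$ for all $p,\lambda\in S$.
\item[(C2)] For each $\lambda\in S$, $P_\lambda$-almost surely, there are $C<\infty$ and a summable sequence $(\epsilon_n)$ such that $m(X_n\in A\mid\F_{n-1})\le CP_\lambda(X_n\in A)+\epsilon_n$ for all $n$ and all measurable $A$.
\end{enumerate}
Then, for every rate $r$ and every nonnegative $m$-supermartingale $Z$, the set
\[
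\bigl\{\lambda\in S:\ P_\lambda\bigl(\textstyle\liminf_nZ_n/w(n)>0\bigr)>0\bigr\}
\]
is $r$-thin.
\end{theorem}

In our application, $Z_n$ is the wealth of the strategy divided by that of the uniform mixture. The idea is to stop at the time $\tau$ when $Z_n$ falls below a multiple of $w(n)$. The strategy then still holds about $w(\tau)$, so optional stopping gives $\E_mw(\tau)<\infty$. Under an exceptional $\lambda$, however, there is a positive probability of never stopping. Thus $\tau$ behaves like a power-one test of the exceptional set, and it is fast on average. The sets $E_j$ are built from the parameters under which this test often survives until time $4^j$. The proof must also allow for strategies that lose everything in a single round. The details are in Appendix~\ref{app:main}, which also proves the next two corollaries.

\begin{corollary}\label{cor:complete}
Fix any strategy and any countable set $\mathcal R$ of rates. There is one mixture that satisfies \eqref{eq:worst} and has the following property for all $\lambda\in\Delta$ and $r\in\mathcal R$. If the given strategy has regret at most $r(n)+O(1)$ with positive $P_\lambda$-probability, then the mixture has $R_n-r(n)\to-\infty$ almost surely in every iid market with Kelly portfolio $\lambda$.
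\end{corollary}

\begin{corollary}\label{cor:integral}
Every nonempty $r$-thin set is a countable union of bounded sets $F$ with $\int g_F<\infty$.
\end{corollary}

\begin{remark}
By Corollary~\ref{cor:integral}, hedges of the explicit priors of Section~\ref{sec:warm} come within $\frac d2\ln\ln\ln n+O(1)$ of every attainable rate for iid data. Also, $\int g_F<\infty$ forces the closure of $F$ to have volume zero. So an $r$-thin set is null, as Rissanen's theorem predicts, and it is also meagre.
\end{remark}

\section{Evaluating the Test}\label{sec:eval}

The proofs for this section are in Appendix~\ref{app:eval}.

\subsection{Iterated-logarithmic and logarithmic regret}

For rates of the size studied by \citet{AR}, the test becomes a single explicit series, whatever the set.

\begin{theorem}\label{th:slow}
Let $r$ be a rate with $r(t^2)\le r(t)+O(1)$. A set $K\subset\R^d$ is $r$-thin if and only if it is a countable union of bounded sets $F$ such that
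\begin{equation}\label{eq:slow}
\sum_{j\ge2}N(F,2^{-j})\,(\ln j)^{d/2}\,e^{-r(4^j)}<\infty .
\end{equation}
\end{theorem}

We can now describe how the leading constant may vary across alternatives. Say that a function $\gamma$ on $\Delta$ is \emph{attainable at scale $\ell(n)$} if some strategy has
\[
\limsup_{n\to\infty}R_n/\ell(n)\le\gamma(\lambda)\quad\text{almost surely}
\]
for every $\lambda\in\Delta$ and every stationary ergodic market with Kelly portfolio $\lambda$.

\begin{corollary}\label{cor:profiles}
\begin{enumerate}
\item[(a)] A function $\gamma:\Delta\to[1,\infty]$ is attainable at scale $\ln\ln n$ if and only if $\dim_{\log}\{\gamma\le1+s\}\le s$ for every $s\ge0$. No function attainable at this scale takes a value below $1$.
\item[(b)] A function $\gamma:\Delta\to[0,d/2]$ is attainable at scale $\ln n$ if and only if $\dim_P\{\gamma\le s/2\}\le s$ for every $s\ge0$.
\end{enumerate}
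In particular, the smallest constants attainable throughout a nonempty set $K$ are $1+\dim_{\log}K$ and $\frac12\dim_PK$ respectively. All these guarantees are compatible with \eqref{eq:worst}.
\end{corollary}

\begin{remark}
The constant $1$ of \citet{AR} is attainable simultaneously at all rational portfolios, and every larger constant is optimal for some set. To see the latter, take $d=1$ and $s>0$. Let $K$ consist of the portfolios whose first coordinate has binary digits vanishing outside the positions $\lceil2^{i/s}\rceil$, $i\ge1$. Then $N(K,2^{-j})=O(j^s)$. The law with independent fair digits at those positions gives mass $O(j^{-s})$ to each ball of radius $2^{-j}$. Hence $\dim_{\log}K=s$, and the optimal almost sure regret on this uncountable set is $(1+s+o(1))\ln\ln n$.
\end{remark}

\subsection{Regular sets}

A compact set $K$ is \emph{$s$-regular} if it carries a probability measure $\nu$ with $c\delta^s\le\nu(B(\lambda,\delta))\le C\delta^s$ for all $\lambda\in K$ and $0<\delta\le1$. Examples include compact smooth submanifolds, the middle-thirds Cantor set, and the set of portfolios that hold at most $s+1$ assets.

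\begin{theorem}\label{th:regular}
Let $K$ be $s$-regular with $0\le s<d$, let $r$ be any rate, and put $\varepsilon_j=2^{-(d-s)j}a_j$. Then $K$ is $r$-thin if and only if
\[
\sum_{j:\,\varepsilon_j>0}\varepsilon_j\bigl[\ln(e+1/\varepsilon_j)\bigr]^{(d-s)/2}<\infty .
\]
In particular, for such a set $K\subset\Delta$, the rate $\frac s2\ln n+\ln\ln n+\beta\ln\ln\ln n$ is attainable if and only if $\beta>1+\frac{d-s}2$.
\end{theorem}

For $d=1$ and $s=0$, this is the classical threshold $\beta>3/2$.

\subsection{Small regret infinitely often}

For comparison, we record the answer when the regret need only be small along a subsequence. Its converse part is the standard comparison with a Bayes mixture. Let $\mathcal H^h$ denote Hausdorff measure with gauge $h(\delta)=e^{-r(\delta^{-2})}$.

\begin{proposition}\label{prop:io}
There is a strategy with $\liminf_n(R_n-r(n))=-\infty$ almost surely in every iid market with a Kelly portfolio in $K$ if and only if $\mathcal H^h(K)=0$.
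\end{proposition}

There are sets of Hausdorff dimension $0$ and packing dimension $d$. On such a set the regret can be $o(\ln n)$ along a subsequence, yet no eventual bound with a constant below $d/2$ holds throughout the set.

\section{Other Betting Families}\label{sec:other}

Let $P_0$ be a law on $\R^d$ that is not concentrated on a hyperplane. Let $\psi$ be its log-moment generating function, and suppose that the interior $\Lambda$ of $\{\psi<\infty\}$ is nonempty. In this section the observations $X_t$ lie in $\R^d$, and
\[
W_n(b)=\exp\Bigl(\sum_{t\le n}\ip{b}{X_t}-n\psi(b)\Bigr),\qquad W_n^*=\sup_{b\in\Lambda}W_n(b).
\]
Write $P_\lambda$ for the iid law with likelihood ratio $W_n(\lambda)$ relative to $P_0$. We allow as a strategy any nonnegative supermartingale under iid sampling from $P_0$ that starts at one.

Centred Gaussian, exponential and Poisson laws $P_0$ give the sub-Gaussian, sub-exponential and sub-Poisson bets. If $P_0$ is uniform on $d+1$ affinely independent points, then every code for that alphabet is a strategy, and $R_n$ is its regret against the best memoryless source.

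\begin{theorem}\label{th:expfam}
For any $K\subset\Lambda$ and any rate $r$, the following are equivalent.
\begin{enumerate}
\item[(a)] $K$ is $r$-thin.
\item[(b)] Some strategy satisfies $P_\lambda(\limsup_n(R_n-r(n))<\infty)>0$ for every $\lambda\in K$.
\item[(c)] Some mixture has $R_n-r(n)\to-\infty$ almost surely for every process that satisfies $\E[X_t\mid\F_{t-1}]=\nabla\psi(\lambda)$ and $\E[e^{\eta|X_t|}\mid\F_{t-1}]\le M$ for all $t$, for some $\lambda\in K$, $\eta>0$ and $M<\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:other}. Theorems~\ref{th:slow} and~\ref{th:regular} are geometric, so they give the same thresholds in these games.

\section{Conclusions}

The priors of Cover and Robbins are the two ends of one family, indexed by the set of alternatives on which the bettor wants to do well. Theorem~\ref{th:main} determines the price of each such set exactly. The price does not depend on whether the data are iid or only stationary and ergodic, and paying it costs only a constant in the worst case. For iid data, no guarantee of this kind requires a strategy other than a mixture.

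\paragraph{Limitations and future directions.}
Our guarantees are asymptotic, and the time from which they hold depends on the path. For Kelly portfolios on the boundary of $\Delta$ we assume bounded relative returns. For nonstationary markets with $d\ge2$ we treat only balanced paths. The exact test covers countably many rates at once; for a continuum of rates we determine only the leading constants. Finally, we describe a family of markets through its Kelly portfolios alone. A smaller family with the same Kelly portfolios may allow smaller regret, and a test for arbitrary families remains to be found.

\section{AI Disclosure}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Proofs from Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $v_i=e_i-\lambda$, so that $|v_i|^2\le2$. Let $\Pi$ be the orthogonal projection onto the span of all the $Y_t$. We take $n$ so large that this span is the range of $H_n$. Note that $j\to\infty$ and $\delta_j\to0$ as $n\to\infty$.

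\smallskip\noindent\textbf{Step 1 (The gradient at $\lambda$).}
Since $U$ is bounded,
\[
\sum_{t\le n}\ln\bigl(1+\delta_j\ip{v_i}{Y_t}\bigr)\le\rho_j+C .
\]
For large $j$, each $|\delta_j\ip{v_i}{Y_t}|$ is at most $1/2$, and on that range $\ln(1+x)\ge x-x^2$. Also $\delta_j^2V_n\le\rho_j$. Hence $\delta_j\ip{v_i}{S_n}\le3\rho_j+C\le C\rho_j$, that is,
\begin{equation}\label{eq:grad}
\ip{v_i}{S_n}\le C4^j\delta_j\qquad(i=0,\dots,d).
\end{equation}

\smallskip\noindent\textbf{Step 2 (A maximizer near $\lambda$).}
Let $b^*$ maximize $W_n(\cdot)$, and put $u=\Pi(b^*-\lambda)$. This vector lies in the cone generated by the $\Pi v_i$. By Carath\'eodory's theorem, $u=\sum_i\alpha_i\Pi v_i$, where $\alpha_i\ge0$ and the generators with $\alpha_i>0$ are linearly independent. There are finitely many such families of generators, so $\sum_i\alpha_i\le C|u|$.

On any bounded subset of $[-1,\infty)$ we have $\ln(1+x)\le x-cx^2$. Using this, \eqref{eq:grad} and balance,
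\[
0\le\ln\frac{W_n^*}{W_n(\lambda)}\le\ip{u}{S_n}-c\,u^\top H_nu\le C4^j\delta_j|u|-c\,4^j|u|^2 .
\]
Therefore $|u|\le C\delta_j$, and $\sum_i\alpha_i\le C\delta_j\le1$ for large $j$. So the point $\hat b=\lambda+\sum_i\alpha_iv_i$ belongs to $\Delta$ and is within $C\delta_j$ of $\lambda$. Since $\Pi(\hat b-\lambda)=u$, it satisfies $W_n(\hat b)=W_n^*$.

\smallskip\noindent\textbf{Step 3 (Prior mass near the maximizer).}
Let $\Phi$ be the closed face of $\Delta$, possibly $\Delta$ itself, whose relative interior contains $\hat b$. The derivative of $\ln W_n$ along $\Phi$ vanishes at $\hat b$. Put $\Phi_j=\hat b+2^{-j}(\Phi-\hat b)$. For large $j$, every factor $1+\ip{b-\lambda}{Y_t}$ is at least $1/2$ on $\Phi_j$, so the Hessian of $\ln W_n$ there is at least $-4H_n$. Taylor's theorem gives
\[
\ln W_n(b)\ge\ln W_n^*-2V_n|b-\hat b|^2\ge\ln W_n^*-4\qquad(b\in\Phi_j).
\]
Let $\mathcal N$ be the normal cone of $\Delta$ at $\hat b$ in $\R^d$. It is full-dimensional in the orthogonal complement of the directions of $\Phi$. For $b\in\Phi$ and $z\in\mathcal N$, the point of $\Delta$ nearest to $b+z$ is $b$. The set
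\[
\{b+z:\ b\in\Phi_j,\ z\in\mathcal N,\ |z|\le2^{-j}\}
\]
thus projects into $\Phi_j$. Its volume is at least $c2^{-dj}$, because there are finitely many faces. It lies in $B(\lambda,C\delta_j)$, because $\delta_j\ge2^{-j}$. Hence $W_n\ge c2^{-dj}W_n^*\inf_{B(\lambda,C\delta_j)}g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:warm}]
The sequence $\rho_j=\min\{j,1+2\ln j\}$ is admissible, and $U$ is almost surely bounded. We may assume $C\ge1$ in Lemma~\ref{lem:local}. For large $j$, \eqref{eq:doubling} shows that on $B(\lambda,C\delta_j)$,
\[
g_F\ge w\bigl(4^j/(C^2\rho_j)\bigr)\ge(C^2\rho_j)^{-d/2}\,w(4^j).
\]
The lemma gives $R_n\le r(4^j)+\frac d2\ln\rho_j+O(1)$. Finally, $r(4^j)\le r(V_n)+d\ln2$ and $\rho_j=O(\ln\ln V_n)$.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
For integers $k,H\ge1$, define
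\[
\sigma=\inf\{n\ge k:Z_n<w(n)/k\},\qquad h_n=m(\sigma=n\mid\F_{n-1}),
\]
\[
\tau=\min\bigl(\sigma,\ \inf\{n>k:h_{k+1}+\dots+h_n>H\}\bigr).
\]
Thus $\tau$ occurs when $Z$ falls below its target, or earlier if it has accumulated too much risk of doing so.

\smallskip\noindent\textbf{Step 1 ($\tau$ is small on average).}
On the event $\{\sigma>k\}$, put
\[
Z_n'=\frac{Z_{\min(n,\sigma-1)}}{\prod_{k<t\le n}(1+h_t)}\qquad(n\ge k),
\]
and put $Z'_n=0$ off this event. This process is adapted. For $n>k$, on $\{\sigma\ge n\}$, the numerator at time $n$ is at most $Z_n+Z_{n-1}\one\{\sigma=n\}$. The conditional expectation of this under $m$ is at most $(1+h_n)Z_{n-1}$. After time $\sigma$ the process is constant. So $Z'$ is a nonnegative $m$-supermartingale.

Let $T=\min(\tau,N)$ for an integer $N\ge k$. On $\{\sigma>k\}$, the denominator of $Z'_T$ is at most $e^{H+1}$. The index $\min(T,\sigma-1)$ lies in $[k,\sigma)$ and is at least $T/2$. By \eqref{eq:doubling}, the numerator is therefore at least $2^{-d/2}w(T)/k$. Optional stopping and monotone convergence give
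\begin{equation}\label{eq:moment}
\E_m\,w(\tau)\le w(k)+2^{d/2}k\,e^{H+1}\,\E_mZ_k<\infty .
\end{equation}

\smallskip\noindent\textbf{Step 2 (Exceptional parameters survive).}
Let $\lambda$ belong to the set in the theorem. Then $P_\lambda(\sigma=\infty)>0$ for some $k$. The sum $\sum_nP_\lambda(\sigma=n\mid\F_{n-1})$ has expectation at most one, so it is $P_\lambda$-almost surely finite. Given the past, $\{\sigma=n\}$ is an event of the form $\{X_n\in A\}$. Hence (C2) shows that $\sum_nh_n<\infty$, $P_\lambda$-almost surely. It follows that $P_\lambda(\tau=\infty)>0$ for some $H$.

Countable unions of $r$-thin sets are $r$-thin. It therefore suffices to fix $k$, $H$ and a rational $\theta>0$, and to prove that
\[
K'=\{\lambda\in S:P_\lambda(\tau=\infty)\ge3\theta\}
\]
is $r$-thin. Define $G_j=\{p\in S:P_p(\tau>4^j)>\theta\}$. By (C1) and Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
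|P_p(A)-P_\lambda(A)|\le|p-\lambda|\sqrt{Ln/2}\qquad(A\in\F_n).
\end{equation}
So $G_j$ is relatively open in $S$, and it contains $K'$. Since $\sum_ja_j\one\{\tau>4^j\}\le w(\tau)$, Markov's inequality and \eqref{eq:moment} give
\begin{equation}\label{eq:cost}
\sum_ja_j\vol(G_j)\le\frac{\vol(S)}{\theta}\,\E_m\,w(\tau)<\infty .
\end{equation}

\smallskip\noindent\textbf{Step 3 (Points of $K'$ lie deep inside $G_j$).}
Fix $\lambda\in K'$. Put $D_j=D_j(\lambda)=\dist(\lambda,S\setminus G_j)>0$ and $\xi_j=4^jD_j^2$. In the sums below we omit the indices with $G_j=S$, for which $D_j=\infty$. For each other index, choose $p_j\in S\setminus G_j$ at distance $D_j$ from $\lambda$.

Let $c_1=2\theta^2/L$. By \eqref{eq:pinsker}, $P_{p_j}(\tau>c_1/D_j^2)\ge2\theta$. On the other hand, $P_{p_j}(\tau>4^j)\le\theta$. So the event
\[
A_j=\{c_1/D_j^2<\tau\le4^j\}\in\F_{4^j}
\]
has $P_{p_j}(A_j)\ge\theta$. By (C1) and the data-processing inequality,
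\[
L\xi_j\ge\theta\ln\frac1{P_\lambda(A_j)}-\ln2,
\qquad\text{so}\qquad
P_\lambda(A_j)\ge2^{-1/\theta}e^{-L\xi_j/\theta}.
\]
The events $A_j$ may overlap, but on $A_j$ we have $1/\xi_j<\tau/(c_14^j)$. Hence, on every path,
\[
\sum_j\frac{\one_{A_j}}{\xi_j}\le\sum_{j:\,4^j\ge\tau}\frac{\tau}{c_14^j}\le\frac4{3c_1}.
\]
Take expectations under $P_\lambda$ and use $1/\xi\ge e^{-\xi}$. With $M=\sqrt{1+L/\theta}$, we obtain
\begin{equation}\label{eq:deep}
\sum_j\exp\bigl(-M^24^jD_j(\lambda)^2\bigr)<\infty .
\end{equation}

\smallskip\noindent\textbf{Step 4 (The sets $E_j$).}
Put
\[
E_j=\bigcup_{\lambda\in K'}B\bigl(\lambda,\,M\min\{1,D_j(\lambda)\}\bigr).
\]
By \eqref{eq:deep} and $\sum_je^{-4^j}<\infty$, the second series in \eqref{eq:thin} converges on $K'$. Since $S$ is a convex body, it contains a fixed positive fraction of every ball of radius at most one centred in $S$. Moreover $B(\lambda,\min\{1,D_j(\lambda)\})\cap S\subset G_j$. So \eqref{eq:vitali} gives $\vol(E_j)\le C\vol(G_j)$, and the first series converges by \eqref{eq:cost}.
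\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume that $K$ is nonempty.

\smallskip\noindent\textbf{(b) implies (a).}
Apply Theorem~\ref{th:converse} to the test markets, with $S=\Delta$. Bounding relative entropy by the chi-squared divergence gives (C1) with $L=1$. All outcome probabilities lie between $1/(d+2)$ and $2/(d+2)$, so (C2) holds with $C=2$ and $\epsilon_n=0$.

Let $W^{\mathrm U}$ be the wealth of the uniform mixture. The ratio $Z_n=W_n/W_n^{\mathrm U}$ is a likelihood ratio with respect to $m$, and hence an $m$-martingale. Integrating \eqref{eq:quad} gives $W_n^{\mathrm U}\le Cn^{-d/2}W_n^*$ for large $n$, $P_\lambda$-almost surely. Therefore $Z_n/w(n)\ge c\,e^{r(n)-R_n}$. So $K$ is contained in the $r$-thin set of Theorem~\ref{th:converse}.

\smallskip\noindent\textbf{(a) implies (d).}
Let $(E_j)$ satisfy \eqref{eq:thin}. Choose $1\le M_j\uparrow\infty$ so slowly that $\sum_jM_j^{d+1}a_j\vol(E_j)<\infty$. Define
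\[
E_j'=\bigcup_{b\in E_j}B\bigl(b,\,M_j\min\{1,\dist(b,E_j^c)\}\bigr),
\qquad
g=\sum_jM_ja_j\one_{E_j'} .
\]
By \eqref{eq:vitali}, $\vol(E_j')\le(5M_j)^d\vol(E_j)$, so $g$ is integrable.

Fix $\lambda\in K$ and put $\xi_j=4^j\dist(\lambda,E_j^c)^2$. Choose $j_0$ such that $\xi_j\ge1$ for $j\ge j_0$. Set $\rho_j=1$ for $j<j_0$, and
\[
\rho_j=\min\Bigl\{j,\ \min_{j_0\le i\le j}4^{j-i}\xi_i\Bigr\}\qquad(j\ge j_0).
\]
This sequence is admissible, because $\sum_{l\ge0}e^{-4^l\xi}\le2e^{-\xi}$ for $\xi\ge1$. By construction, $\delta_j\le\min\{1,\dist(\lambda,E_i^c)\}$ whenever $j_0\le i\le j$.

Given any $C$, choose $i_0\ge j_0$ with $M_{i_0}\ge C$. Then $B(\lambda,C\delta_j)\subset E_i'$ for $i_0\le i\le j$. Since $M_i\to\infty$ and $\sum_{i\le j}a_i=w(4^j)-w(1)\to\infty$,
\begin{equation}\label{eq:height}
\frac{1}{w(4^j)}\inf_{B(\lambda,C\delta_j)}g\ \ge\ \frac1{w(4^j)}\sum_{i=i_0}^jM_ia_i\ \longrightarrow\ \infty .
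\end{equation}
In particular $\int g>0$. If $\lambda$ is a conditional Kelly portfolio, then $U$ is almost surely bounded. Lemma~\ref{lem:local} and \eqref{eq:height} show that the $g$-mixture has $R_n-r(4^j)\to-\infty$ on almost every balanced path. By \eqref{eq:doubling}, the same holds with $r(V_n)$ in place of $r(4^j)$. Hedging with the Dirichlet mixture gives (d).

\smallskip\noindent\textbf{Ergodic markets with a conditional Kelly portfolio.}
Suppose that the market is stationary and ergodic, and that $\lambda\in K$ is a conditional Kelly portfolio. Let $\Sigma=\E[Y_1Y_1^\top]$. Almost surely, $H_n/n\to\Sigma$ and every $Y_t$ lies in the range of $\Sigma$. If $\Sigma\ne0$, then almost every path is balanced and $r(V_n)\le r(n)+O(1)$. If $\Sigma=0$, all assets have the same returns and $R_n=0$. In both cases, a mixture as in (d) has $R_n-r(n)\to-\infty$ almost surely. This proves the last sentence of the theorem, and shows that (d) implies (b).

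\smallskip\noindent\textbf{(a) implies (c).}
For each $l\ge0$, fix a countable algebra that generates the Borel sets of $l$-tuples of return vectors. For each set $A$ in this algebra, and each pair $b,b'$ of portfolios with positive rational entries, consider the following strategy. It plays $b$ when the last $l$ return vectors exist and lie in $A$, and otherwise it plays $b'$. Hedge these countably many strategies with the $g$-mixture and the Dirichlet mixture, giving the latter weight $3/4$.

Take a stationary ergodic market with Kelly portfolio $\lambda\in K$. If $\lambda$ is a conditional Kelly portfolio, the previous paragraph applies. Otherwise, for some $i$ and $l$, the variable $\E[\ip{e_i-\lambda}{Y_{l+1}}\mid\F_l]$ is positive with positive probability. Since $Y_{l+1}$ is bounded, some $A$ in our algebra satisfies
\[
\E\bigl[\one_A(X_1,\dots,X_l)\ip{e_i-\lambda}{Y_{l+1}}\bigr]>0 .
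\]
Take $b=\lambda+\eta(e_i-\lambda)$ and $b'=\lambda$, with $\eta>0$ small. The resulting strategy has $\E\ln(1+\ip{b_{l+1}-\lambda}{Y_{l+1}})>0$. By bounded convergence, this remains true for nearby portfolios with positive rational entries. The ergodic theorem then shows that our hedge has $W_n/W_n(\lambda)\ge e^{cn}$ eventually.

By \eqref{eq:kelly} and the ergodic theorem,
\[
\ln\bigl(W_n^*/W_n(\lambda)\bigr)\le\max_i\ip{e_i-\lambda}{S_n}\le o(n).
\]
So $R_n\to-\infty$ in this case, and (c) follows. Finally, (c) clearly implies (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
For $r\in\mathcal R$, let $K_r$ be the set of $\lambda$ at which the given strategy has regret at most $r(n)+O(1)$ with positive probability. Theorem~\ref{th:main} supplies a mixture for each pair $(K_r,r)$. Hedge all of these with the Dirichlet mixture.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:integral}]
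We may assume that the set $K$ is bounded. By \eqref{eq:thin}, it is the union of the sets
\[
F_i=\{\lambda\in K:\dist(\lambda,E_j^c)\ge2^{-j}\text{ for all }j\ge i\}.
\]
Suppose that $2^{-J-1}\le\dist(b,F_i)<2^{-J}$ with $J\ge i$. Then $b\in E_j$ for $i\le j\le J$, so
\[
g_{F_i}(b)\le2^dw(4^J)\le2^d\Bigl(w(4^{i-1})+\sum_ja_j\one_{E_j}(b)\Bigr).
\]
If $\dist(b,F_i)=0$, the last expression is infinite. Where $\dist(b,F_i)\ge2^{-i}$, the function $g_{F_i}$ is bounded. Since $g_{F_i}$ has bounded support, it is integrable.
\end{proof}

\section{Proofs from Section~\ref{sec:eval}}\label{app:eval}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
Put $\mu_j=e^{-r(4^j)}$. This sequence is nonincreasing, $w(4^j)=2^{dj}\mu_j$, and the hypothesis gives $\mu_{2j}\ge c\mu_j$.

Suppose that $F$ satisfies \eqref{eq:slow}. Let $E_j$ be its neighbourhood of radius $2^{-j}\sqrt{2\ln(j+1)}$. For $\lambda\in F$, the second series in \eqref{eq:thin} is at most $\sum_j(j+1)^{-2}$. Since $a_j\le w(4^j)$,
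\[
a_j\vol(E_j)\le CN(F,2^{-j})\,(\ln(j+1))^{d/2}\mu_j .
\]
So $F$ is $r$-thin, as is any countable union of such sets.

Conversely, let $K$ be $r$-thin; we may assume that it is bounded. Put $\xi_j(\lambda)=4^j\dist(\lambda,E_j^c)^2$. Then $K$ is the union over integers $i$ of the sets
\[
F=\Bigl\{\lambda\in K:\sum_je^{-\xi_j(\lambda)}\le i\Bigr\}.
\]
Fix $i$, and let $J$ be a large power of two. The ratio $\mu_{2J}/\mu_{4J}$ is bounded. Hence all but $O(1)$ indices $j\in(2J,4J]$ satisfy $\mu_{j-1}\le\frac32\mu_j$, which implies $a_j\ge w(4^j)/4$. For each $\lambda\in F$, at most $i\sqrt J$ indices have $\xi_j(\lambda)<\frac12\ln J$. So each $\lambda\in F$ has at least $J$ indices $j\in(2J,4J]$ for which
\[
a_j\ge\tfrac14\,2^{dj}\mu_{4J}\qquad\text{and}\qquad B\Bigl(\lambda,\,2^{-j}\sqrt{\tfrac12\ln J}\Bigr)\subset E_j .
\]
For fixed $j$, these balls are disjoint as $\lambda$ runs over a $2^{-J}$-separated subset of $F$. Therefore
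\[
\sum_{2J<j\le4J}a_j\vol(E_j)\ \ge\ cJ\,N(F,2^{-J})(\ln J)^{d/2}\mu_{4J}
\ \ge\ c\sum_{J/2<j\le J}N(F,2^{-j})(\ln j)^{d/2}\mu_j .
\]
Summing over $J$ proves \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profiles}]
(a) For $r(t)=q\ln\ln t$ with $q>0$, the series \eqref{eq:slow} is comparable to $\sum_jN(F,2^{-j})(\ln j)^{d/2}j^{-q}$. It converges if $N(F,2^{-j})=O(j^s)$ for some $s<q-1$. Conversely, if it converges, summing over $J<j\le2J$ gives $N(F,2^{-J})=O(J^{q-1})$. For $q\le1$ it diverges for every nonempty $F$, which rules out values of $\gamma$ below $1$.

Suppose that $\gamma$ is attainable and $q>1+s$. By Theorem~\ref{th:main}, the set $\{\gamma\le1+s\}$ is thin for the rate $q\ln\ln t$. Its logarithmic packing dimension is therefore at most $q-1$, and we let $q\downarrow1+s$.

Suppose instead that the dimension condition holds. For each rational $q>1$, the set $\{\gamma<q\}$ is a countable union of sets with $\dim_{\log}<q-1$. It is therefore thin for the rate $q\ln\ln t$. Hedge the corresponding strategies of Theorem~\ref{th:main}(c) with the Dirichlet mixture.

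(b) Let $r(t)=\frac q2\ln t$ with $0<q<d$. If $N(F,\delta)=O(\delta^{-s})$ for some $s<q$, then the neighbourhoods of $F$ of radii $2^{-j}\sqrt j$ satisfy \eqref{eq:thin}. Conversely, $\int g_F<\infty$ implies $\vol(F^\delta)=O(\delta^{d-q})$, and so $N(F,\delta)=O(\delta^{-q})$. By Corollary~\ref{cor:integral}, every $r$-thin set has packing dimension at most $q$. Now argue as in (a), with rational $q\in(0,d)$. The Dirichlet mixture covers the points where $\gamma=d/2$.

For the statement about a set $K$, take $\gamma$ constant on $K$ and equal to its largest allowed value elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:regular}]
Put $\kappa=(d-s)/2$. Suppose that the series converges, so that $\sum_j\varepsilon_j<\infty$. Let $\rho_j=\min\{j,\ln(e+1/\varepsilon_j)\}$. Since $e^{-\rho_j}\le e^{-j}+\varepsilon_j$, this sequence is admissible. Take $E_j=K^{\delta_j}$. Regularity gives $\vol(E_j)\le C\delta_j^{d-s}$, so $a_j\vol(E_j)\le C\varepsilon_j\rho_j^\kappa$. Both series in \eqref{eq:thin} converge.

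Conversely, let $(E_j)$ satisfy \eqref{eq:thin}, and put $D_j(\lambda)=\min\{1,\dist(\lambda,E_j^c)\}$. Apply Vitali's lemma to the balls $B(\lambda,D_j(\lambda))$ with $\lambda\in K\cap E_j$. It gives disjoint balls $B_i\subset E_j$, of radii $u_i$, such that each $\lambda\in K\cap E_j$ lies in some $5B_i$ with $D_j(\lambda)\le2u_i$. Hence
\[
\int D_j^{d-s}\,d\nu\le\sum_i(2u_i)^{d-s}\nu(5B_i)\le C\sum_iu_i^d\le C\vol(E_j).
\]
Multiply by $a_j$ and sum over $j$. This shows that for some $\lambda\in K$, the numbers $\xi_j=4^jD_j(\lambda)^2$ satisfy $\sum_j\varepsilon_j\xi_j^\kappa<\infty$. They also satisfy $\sum_je^{-\xi_j}<\infty$, so $\xi_j\ge1$ for large $j$.

For such $j$, if $\varepsilon_j\ge e^{-2\xi_j}$, the $j$th term of the series in the theorem is at most $\varepsilon_j(3\xi_j)^\kappa$. Otherwise it is at most $C\sqrt{\varepsilon_j}\le Ce^{-\xi_j}$. So the series converges.

For the particular rate in the theorem, $\varepsilon_j$ is of order $j^{-1}(\ln j)^{-\beta}$. The series then converges exactly when $\beta>1+\kappa$.
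\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:io}]
Suppose that $\mathcal H^h(K)=0$. By \eqref{eq:doubling}, $h(2\delta)\le2^dh(\delta)$. So there are balls $B_k$, of radii $2^{-j_k}$, such that $\sum_kh(2^{-j_k})<\infty$ and each point of $K$ lies in infinitely many of them. Choose $1\le M_k\uparrow\infty$ with $\sum_kM_k^{d+1}h(2^{-j_k})<\infty$. Then $g=\sum_kM_kw(4^{j_k})\one_{M_kB_k}$ is integrable.

Given $\lambda\in K$, choose balls $B_{k_1},B_{k_2},\dots$ containing it, with $1\le j_{k_1}<j_{k_2}<\cdots$ and $M_{k_l}\ge l$. Set $\rho_j=l$ when $j=j_{k_l}$, and $\rho_j=j$ otherwise. This sequence is admissible. For any $C$ and all large $l$, we have $B(\lambda,C\delta_j)\subset M_{k_l}B_{k_l}$ at $j=j_{k_l}$.

In an iid market with Kelly portfolio $\lambda$, either $R_n=0$ for all $n$ or almost every path is balanced. In the second case $V_n$ has bounded increments, so it visits $(4^{j-1},4^j]$ for every large $j$. At such a time with $j=j_{k_l}$, Lemma~\ref{lem:local} gives $R_n\le r(n)-\ln l+O(1)$.

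Conversely, fix a strategy. The set of $\lambda$ with $P_\lambda(\liminf_n(R_n-r(n))=-\infty)>0$ is Borel. Suppose that it has positive $\mathcal H^h$-measure. By Frostman's lemma \citep[Chapter~II]{Carleson}, it then carries a probability measure $\nu$ with $\nu(B(x,\delta))\le Ch(\delta)$ for all $x$ and all $\delta\le1$.

Let $W^\nu$ be the wealth of the mixture with prior $\nu$. Summing \eqref{eq:quad} over a grid of mesh $n^{-1/2}$ gives $W_n^\nu\le Ce^{-r(n)}W_n^*$ for large $n$. The ratio $W_n/W_n^\nu$ is a nonnegative martingale under $\int P_\lambda\,\nu(d\lambda)$. It is thus $P_\lambda$-almost surely bounded for $\nu$-almost every $\lambda$. For these $\lambda$ we have $R_n\ge r(n)-O(1)$ almost surely, which contradicts the choice of $\nu$.
\end{proof}

\section{Proof of Theorem~\ref{th:expfam}}\label{app:other}

\begin{proof}
On each compact subset of $\Lambda$, the eigenvalues of $\nabla^2\psi$ are bounded above and bounded away from zero. The law $P_\lambda$ satisfies the assumptions in (c), so (c) implies (b).

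\smallskip\noindent\textbf{(a) implies (c).}
Use as prior the normalized restriction to $\Lambda$ of the function $g$ from the proof of Theorem~\ref{th:main}. Given $\lambda\in K$, use the sequence $(\rho_j)$ defined there. Put $T_n=\sum_{t\le n}X_t-n\nabla\psi(\lambda)$.

By the moment assumption, there is a constant $C$ such that $\exp(\pm\delta T_{n,i}-C\delta^2n)$ is a supermartingale for each coordinate $i$ and all small $\delta>0$. Take $\delta=\delta_j$, multiply by $e^{-\rho_j}$, and sum over the signs, the coordinates and all large $j$. The result is a nonnegative supermartingale, and hence is almost surely bounded. As in Step 1 of the proof of Lemma~\ref{lem:local}, this gives $|T_n|\le C4^j\delta_j$ for $4^{j-1}<n\le4^j$.

The map $\nabla\psi$ is a local diffeomorphism. So for large $n$, the equation $\nabla\psi(\hat b)=\nabla\psi(\lambda)+T_n/n$ has a solution within $C\delta_j$ of $\lambda$. By concavity, $\hat b$ maximizes $W_n(\cdot)$. By Taylor's theorem, $W_n(b)\ge cW_n^*$ on $B(\hat b,2^{-j})$. Hence
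\[
W_n\ge c\,2^{-dj}\,W_n^*\inf_{B(\lambda,C\delta_j)}g,
\]
and \eqref{eq:height} gives $R_n-r(n)\to-\infty$.

\smallskip\noindent\textbf{(b) implies (a).}
The set $\Lambda$ is a countable union of closed balls $S$, so it suffices to treat $K\cap S$. Let $W^S$ be the wealth of the uniform mixture on $S$. It is the likelihood ratio of $m$ with respect to $P_0$, so $Z_n=W_n/W_n^S$ is an $m$-supermartingale. Strong concavity on $S$ gives $W_n^S\le Cn^{-d/2}W_n^*$, and therefore $Z_n/w(n)\ge c\,e^{r(n)-R_n}$. The upper bound on $\nabla^2\psi$ gives (C1). By Theorem~\ref{th:converse}, it remains to check (C2).

Under $P_\lambda$, almost surely, $|T_n|\le n^{0.6}$ for large $n$. For $p\in S$,
\[
\ip{p-\lambda}{T_n}-Cn|p-\lambda|^2\ \le\ \ln\frac{W_n(p)}{W_n(\lambda)}\ \le\ \ip{p-\lambda}{T_n}-cn|p-\lambda|^2 .
\]
For large $n$, the middle term is at least $-1$ when $|p-\lambda|\le1/n$, and at most $-c\sqrt n$ when $|p-\lambda|>n^{-1/4}$. The latter region thus has posterior mass at most $Cn^de^{-c\sqrt n}$ after $n$ observations.

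If $|p-\lambda|\le n^{-1/4}$, then $f_p/f_\lambda\le C$ on $\{|x|\le n^{1/4}\}$. The complement of that set has $P_p$-probability at most $C\exp(-cn^{1/4})$, uniformly over $p\in S$. Averaging over the posterior gives, for all large $n$ and all $A$,
\[
m(X_{n+1}\in A\mid\F_n)\le CP_\lambda(X_{n+1}\in A)+C\exp(-cn^{1/4})+Cn^de^{-c\sqrt n}.
\]
Taking $\epsilon_n=1$ for the finitely many remaining $n$ proves (C2).
\end{proof}

\section{Summary of Regret Guarantees}\label{app:table}

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Set $K$ of Kelly portfolios} & \textbf{Optimal almost sure regret} & \textbf{Source}\\
\midrule
countable & $\ln\ln n+\beta\ln\ln\ln n$, iff $\beta>1+\frac d2$ & Thm.~\ref{th:slow}\\
$\dim_{\log}K=s<\infty$ & $(1+s+o(1))\ln\ln n$ & Cor.~\ref{cor:profiles}\\
$s$-regular, $s<d$ & $\frac s2\ln n+\ln\ln n+\beta\ln\ln\ln n$, iff $\beta>1+\frac{d-s}2$ & Thm.~\ref{th:regular}\\
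$\dim_PK=s$ & $(\frac s2+o(1))\ln n$ & Cor.~\ref{cor:profiles}\\
arbitrary & $r(n)$, iff $K$ is $r$-thin & Thm.~\ref{th:main}\\
\bottomrule
\end{tabular}
\caption{Almost sure regret with $d+1$ assets, over all stationary ergodic markets with a Kelly portfolio in a nonempty set $K$. Each guarantee is compatible with regret at most $\frac d2\ln(n+1)+1$ on every path.}
\label{tab:summary}
\end{table}

\end{document}
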